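# NATURAL POLICY GRADIENT WITH TERMINAL STATES: CONCAVE UTILITIES AND THE STEP SIZE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Objectives for text generation, such as a penalty for exceeding an average length budget or a bonus for diverse answers, are concave but not linear in the occupancy measure. For undiscounted Markov decision processes (MDPs) with terminal states, natural policy gradient (NPG) is known to converge at rate $O(1/K)$ when the objective is linear. We extend this guarantee to every smooth concave utility, for step sizes up to a constant factor from the stability threshold. Whenever a constant step size gives sufficient ascent, the optimality gaps are summable, the last iterate has gap $O(1/K)$, and the occupancy measures converge. The bound involves no factor $\log K$, no dependence on the number of states, and no distribution mismatch coefficient. It reduces to the known bound for linear objectives. For a utility with smoothness constant $\ell$, sufficient ascent holds for every step size below $1/(2\ell)$, while NPG can cycle forever at any step size above $2/\ell$. For utilities of the final outcome, the admissible step size is independent of the horizon.

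## 1 INTRODUCTION

A language model decides what to write and when to stop, so it is naturally described by an undiscounted MDP with terminal states. Anonymous (2026) studies this model when every stationary policy terminates almost surely. That paper shows that the occupancy measures form a polytope on which expected return and expected length are linear. Its main result (Theorem 5 there) states that $K$ steps of NPG (Kakade, 2001) with step size $h$ leave an optimality gap of at most

$$\frac{T_{\max}\log|\mathcal A|}{hK}+\frac{2R_{\max}T_{\max}^2}{K},\tag{1}$$

where $T_{\max}$ bounds the expected length and $R_{\max}$ bounds the rewards. The result does not apply once the objective has curvature, for example when excess expected length is penalized quadratically.

For linear objectives, the argument behind Eq. 1 goes back to Agarwal et al. (2021). Lee & Ryu (2025) prove a similar bound for total-reward MDPs. They and Nanda & Chen (2026) also obtain geometric rates from geometrically growing step sizes. In discounted MDPs, constant step sizes give geometric rates with instance-dependent constants (Khodadadian et al., 2021; Liu et al., 2024). All of these analyses use a fixed reward, for which each update improves the value of every state.

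Concave utilities of the occupancy measure were studied by Hazan et al. (2019) and Zhang et al. (2020). The latter prove an $O(1/K)$ rate for projected policy gradient, with a constant proportional to the number of states and to a squared mismatch coefficient. Later tabular guarantees also require an initial distribution that covers the states (Barakat et al., 2025; Lu et al., 2026). NPG can instead be treated as a no-regret learner, as in Lin et al. (2026), but the standard regret bound gives only order $K^{-1/2}$, and only for a mixture of iterates. Moreno et al. (2024) use a different update, which solves a regularized planning problem at each step.

The continuous-time limit of NPG is better understood, both as a Hessian gradient flow (Müller & Montúfar, 2024) and as mirror descent in a mean-field game (Pérolat et al., 2022; Geist et al., 2022). As Guo & Laurière (2026) point out, the discrete iteration needs its own analysis and its own step size conditions. We know of no published last-iterate $O(1/K)$ bound for NPG on general smooth concave utilities that is independent of the number of states.

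We prove such a bound and determine, up to a constant factor, the step sizes for which it holds. Our results are the following.

- For an $\ell$-smooth concave utility, NPG improves monotonically whenever $h<1/(2\ell)$ (Theorem 1).
- Any constant step size that gives sufficient ascent also gives last-iterate rate $O(1/K)$ and convergence of the occupancy measures (Theorem 2). Eq. 1 is the case $\ell=0$.
- If the nonlinear part of the utility depends only on the final outcome, the admissible step size does not depend on $T_{\max}$ (Corollary 2).
- For every $h>2/\ell$, there is an instance on which NPG makes no progress (Theorem 3).

The difficulty comes from states that the current policy rarely visits. Their values can oscillate while the utility increases. Treating the oscillation as a perturbation of a fixed reward forces a step size $T_{\max}$ times smaller than the threshold, and bounding it step by step loses a factor $\log K$. We avoid both losses by comparing NPG with its own earlier iterates over windows of growing length.

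## 2 Preliminaries

**Notation.** Functions and measures on finite sets are treated as vectors. For a measure $\nu$ on state–action pairs, $\nu(s):=\sum_a\nu(s,a)$. For a function $\lambda$ of the state, $\langle\nu,\lambda\rangle:=\sum_s\nu(s)\lambda(s)$. All policies are stationary. A policy is *positive* if it gives every action positive probability at every state.

**Markov decision processes with terminal states.** Let $\mathcal X$ be a finite set of non-terminal states and $\mathcal A$ a finite action set with $|\mathcal A|\ge2$. A trajectory stops at the first time $\tau$ at which it leaves $\mathcal X$.

**Assumption 1.** *Under every policy and from every state, $\tau<\infty$ almost surely.*

For a reward $g\in\mathbb R^{\mathcal X\times\mathcal A}$, let $G_g:=\sum_{t<\tau}g(s_t,a_t)$ be the return. For a policy $\pi$ and an initial distribution $\mu$, define

$$\eta_{\pi,\mu}(s,a):=\mathbb E_{\pi,\mu}\sum_{t<\tau}\mathbb 1\{s_t=s,a_t=a\},\qquad V^\pi_g(\mu):=\mathbb E_{\pi,\mu}G_g=\langle\eta_{\pi,\mu},g\rangle .$$

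A state $s$ in place of $\mu$ denotes a point mass. We write $Q^\pi_g$ for the action-value function and $A^\pi_g:=Q^\pi_g-V^\pi_g$ for the advantage. We fix an arbitrary initial distribution $\mu_0$.

**Known facts.** We use three consequences of Assumption 1 (Anonymous, 2026, Lemmas 1–3 and Theorem 2). First, there is a finite $T_{\max}\geq 1$, abbreviated $T$ below, such that $\mathbb E_{\pi,\mu}\tau\le T$ for all $\pi$ and $\mu$. Second, the set $\mathcal N$ of all measures $\eta_{\pi,\mu_0}$ is a compact convex polytope. Third, the performance difference identity holds:

$$V^{\pi'}_g(\mu)-V^\pi_g(\mu)=\langle\eta_{\pi',\mu},A^\pi_g\rangle.\tag{2}$$

The map $\pi\mapsto\eta_{\pi,\mu}$ is also continuous, since its state marginal is $\mu^\top(I-p_\pi)^{-1}$, where $p_\pi$ is the transition matrix on $\mathcal X$.

## 3 Concave utilities and the return norm

In this section, we introduce the norm in which smoothness is measured. It sizes a reward by the returns it can produce.

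**Definition 1.** *The return norm and its dual are*

$$\|g\|:=\sup_{\pi,s}\big(\mathbb E_{\pi,s}G_g^2\big)^{1/2},\qquad\|x\|_*:=\max_{\|g\|\le1}\langle g,x\rangle .$$

*For a policy $\pi'$ and a positive policy $\pi$, let*

$$D_\mu(\pi',\pi):=\sum_s\eta_{\pi',\mu}(s)\,\mathrm{KL}\big(\pi'(\cdot\mid s)\,\|\,\pi(\cdot\mid s)\big).$$

The next lemma applies the classical Hellinger change-of-measure inequality to whole trajectories.

**Lemma 1.** *Under Assumption 1, $\|\cdot\|$ is a norm, and*

$$|V^\pi_g(\mu)|\le\|g\|\le\sqrt2\,T\|g\|_\infty,\qquad\|x\|_1\le\sqrt2\,T\|x\|_*.\tag{3}$$

*For positive policies $\pi,\pi'$ and every $\mu$,*

$$|V^{\pi'}_g(\mu)-V^\pi_g(\mu)|\le2\|g\|\sqrt{D_\mu(\pi',\pi)}.\tag{4}$$

Appendix A contains the proof.

Our goal is to maximize a utility $f$ over $\mathcal N$.

**Assumption 2.** *The function $f:\mathbb R^{\mathcal X\times\mathcal A}\to\mathbb R$ is concave and differentiable, and there is $\ell\ge0$ such that $\|\nabla f(x)-\nabla f(y)\|\le\ell\|x-y\|_*$ for all $x,y$.*

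Let $\eta^\star=\eta_{\pi^\star,\mu_0}$ be a maximizer, and put

$$B:=\max_{\nu\in\mathcal N}\max_{\pi,s}\big|V^\pi_{\nabla f(\nu)}(s)\big|.$$

If $\|\nabla f\|_\infty\le R_{\max}$ on $\mathcal N$, then $B\le R_{\max}T$. We call a function *$L$-smooth in the $1$-norm* if its gradient is $L$-Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|_\infty$.

**Remark 1.** *Assumption 2 covers the following objectives.*

*(a) The expected return $f(\nu)=\langle r,\nu\rangle$ has $\ell=0$.*

*(b) If $f$ is concave and $L$-smooth in the $1$-norm, Eq. 3 allows $\ell=2LT^2$. An example is $\langle r,\nu\rangle-\frac L2(\langle\mathbf 1,\nu\rangle-b)_+^2$, which penalizes expected length above a budget $b$.*

*(c) Let $\mathcal E$ be a set of state–action pairs after which termination is certain. An outcome utility has the form $f(\nu)=\langle r,\nu\rangle+\phi(\nu|_{\mathcal E})$, with $\phi$ concave and $L$-smooth in the $1$-norm. A trajectory meets $\mathcal E$ at most once, so $\|g\|\le\|g\|_\infty$ for $g$ supported on $\mathcal E$. By duality $\|x|_{\mathcal E}\|_1\le\|x\|_*$, and we may take $\ell=L$. For example, subtracting the probability that two independent responses give the same final answer has $L=2$.*

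## 4 Monotonic improvement for concave utilities

By the chain rule, the policy gradient of $f(\eta_{\pi,\mu_0})$ is the ordinary policy gradient for the reward $\nabla f(\eta_{\pi,\mu_0})$. Softmax NPG therefore keeps its usual form. Starting from the uniform policy $\pi_0$, it sets

$$\eta_k:=\eta_{\pi_k,\mu_0},\qquad r_k:=\nabla f(\eta_k),\qquad\pi_{k+1}(a\mid s):=\pi_k(a\mid s)\exp\big(hA^{\pi_k}_{r_k}(s,a)-\lambda_k(s)\big),\tag{5}$$

where $\lambda_k(s):=\log\sum_a\pi_k(a\mid s)\exp(hA^{\pi_k}_{r_k}(s,a))$. Each iteration uses one exact advantage function.

We first record the three-point identity of mirror descent in this setting.

**Lemma 2.** *Under Assumption 1, $\lambda_k\ge0$, and for every policy $\pi$ and every $\mu$,*

$$h\big(V^\pi_{r_k}(\mu)-V^{\pi_k}_{r_k}(\mu)\big)=D_\mu(\pi,\pi_k)-D_\mu(\pi,\pi_{k+1})+\langle\eta_{\pi,\mu},\lambda_k\rangle.\tag{6}$$

Let $I_k:=\langle r_k,\eta_{k+1}-\eta_k\rangle$ be the improvement predicted by linearizing $f$.

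**Theorem 1.** *Under Assumptions 1 and 2, for every $h>0$ and $k\ge0$,*

$$0\le\langle\eta_{k+1},\lambda_k\rangle\le hI_k,\qquad\|\eta_{k+1}-\eta_k\|_*^2\le4D_{\mu_0}(\pi_{k+1},\pi_k)\le4hI_k,\tag{7}$$

*and $f(\eta_{k+1})-f(\eta_k)\ge(1-2h\ell)I_k$.*

Both statements are proved in Appendix B.

We say that NPG has *sufficient ascent* with constant $\sigma\in(0,1]$ if it satisfies the Armijo-type condition

$$f(\eta_{k+1})-f(\eta_k)\ge\sigma I_k\qquad\text{for all }k\ge0.\tag{8}$$

The next section shows that this condition is enough for a global rate.

## 5 Convergence of natural policy gradient for concave utilities

Summing Eq. 6 with $\pi=\pi^\star$ bounds the total optimality gap in terms of $\sum_k\lambda_k(s)$. For a fixed reward, this sum is controlled by telescoping the values (Agarwal et al., 2021). Jonckheere et al. (2023) extend the telescoping to rewards that change a limited number of times. We need a version in which the rewards change at every step but stay near a reference sequence.

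**Lemma 3.** *Under Assumption 1, for all integers $0\le p<q$, rewards $u_p,\dots,u_{q-1}$ and states $s$,*

$$\sum_{k=p}^{q-1}\lambda_k(s)\le h\big(V^{\pi_q}_{u_{q-1}}(s)-V^{\pi_p}_{u_p}(s)\big)+h\sum_{k=p+1}^{q-1}\|u_k-u_{k-1}\|+h^2\sum_{k=p}^{q-1}\|r_k-u_k\|^2 .$$

See Appendix C for the proof.

We can now state the main result. Write $\varepsilon_k:=f(\eta^\star)-f(\eta_k)$, and let

$$M:=\frac{T\log|\mathcal A|}{h}+2BT,\qquad\kappa:=2+T+hM+h\ell+\frac1{h\ell}+\frac1\sigma .$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, and let $h>0$ be any step size for which Eq. 8 holds. In particular, one may take any $h$ with $h\ell<1/2$, and $\sigma=1-2h\ell$. Then*

$$\sum_{k=0}^\infty\varepsilon_k\le\Gamma:=\left(\sqrt M+C\,\ell T\sqrt{\frac{h\log\kappa}{\sigma}}\right)^2,\tag{9}$$

*where $\Gamma:=M$ if $\ell=0$. Consequently, for every $K\ge0$,*

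$$f(\eta^\star)-f(\eta_K)\le\frac{\Gamma}{K+1}.$$

*Moreover, $K\varepsilon_K\to0$, and $\eta_K$ converges to a maximizer of $f$ on $\mathcal N$.*

Appendix D contains the proof. For a linear objective, every $h>0$ is admissible and $B\le R_{\max}T$, so the theorem gives Eq. 1 with the same constants.

**Remark 2.** *Neither obvious choice of reference sequence in Lemma 3 proves Theorem 2. Let $S_K:=\sum_{k<K}\varepsilon_k$. The choice $u_k=\nabla f(\eta^\star)$ leads to $S_K\le M+2h\ell TS_K$, which is vacuous unless $h<1/(2\ell T)$. The choice $u_k=r_k$ allows large steps but gives only $S_K=O(\log K)$. Our proof eventually freezes $u_k$ between consecutive perfect squares. It then uses Eq. 6, with an earlier iterate as the comparator, to show that the jumps of $u_k$ and the squared deviations from it are both summable.*

We next specialize the theorem to the nonlinear classes of Remark 1.

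**Corollary 1.** *Let Assumption 1 hold. Let $f$ be concave and $L$-smooth in the $1$-norm with $L>0$, and let $\|\nabla f\|_\infty\le R_{\max}$ on $\mathcal N$. For every $h\le1/(8LT^2)$ and $K\ge1$,*

$$\varepsilon_K\le\frac{2T\log|\mathcal A|}{hK}+\frac{4R_{\max}T^2}{K}+\frac{16C^2hL^2T^6\log\kappa}{K},$$

*where $\kappa$ is evaluated at $\ell=2LT^2$ and $\sigma=1/2$. The choice $h=1/(8LT^{5/2})$ gives*

$$\varepsilon_K=O\!\left(\frac{R_{\max}T^2+LT^{7/2}\log(\kappa|\mathcal A|)}{K}\right).$$

A discounted MDP is the special case in which each step terminates with probability $1-\gamma$. Corollary 1 thus also applies with $T=1/(1-\gamma)$. It attains the $O(1/K)$ rate of Zhang et al. (2020) without their dependence on the number of states or on the mismatch coefficient.

**Corollary 2.** *Let Assumption 1 hold and let $f$ be an outcome utility as in Remark 1(c). For every $h$ with $hL<1$, whatever the value of $T$, the conclusions of Theorem 2 hold with $\ell=L$ and $\sigma=1-hL$.*

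The corollaries are proved in Appendix E.

## 6 Limits on the step size and the rate

The range of step sizes in Theorem 2 cannot be enlarged by more than a constant factor.

**Theorem 3.** *Fix an integer $T\ge1$, a constant $\ell>0$ and a step size $h>2/\ell$. There are a two-action MDP whose episodes have length at most $T$, and a quadratic utility satisfying Assumption 2 with constant $\ell$, for which $\varepsilon_k=\varepsilon_0>0$ for all $k$. The utility is $(\ell/T^2)$-smooth in the $1$-norm, and for $T=1$ it is an outcome utility.*

The construction is in Appendix F. The three smoothness classes therefore have the following thresholds.

| Utility class | Rate $O(1/K)$ on every instance | Failure on some instance |
|---|---|---|
| $\ell$-smooth (Assumption 2) | $h<1/(2\ell)$ | $h>2/\ell$ |
| $L$-smooth in the $1$-norm | $h<1/(4LT^2)$ | $h>2/(LT^2)$ |
| Outcome utility with constant $L$ | $h<1/L$ | $h>2/L$ |

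**Remark 3.** *The order $1/K$ is optimal for a bound on this algorithm that is uniform over instances. This follows from a standard one-state example (cf. Khodadadian et al., 2021). Let every action terminate with probability $1/T$. Give one action reward $\log|\mathcal A|/(hK)$ and the others reward zero. Then $\pi_K$ selects the best action with probability $|\mathcal A|/(2|\mathcal A|-1)\le2/3$, so $\varepsilon_K\ge T\log|\mathcal A|/(3hK)$.*

We do not determine the exact constants in the table, nor whether the curvature term in Eq. 9 has the best dependence on $T$. The optimality statements concern the update in Eq. 5 and do not rule out faster accelerated methods.

## A Proof of Lemma 1

We have $\tau^2\le2\sum_{t<\tau}(\tau-t)$. By the Markov property, on the event $\{t<\tau\}$ the conditional mean of $\tau-t$ given $s_t$ is at most $T$. Hence $\mathbb E\tau^2\le2T^2$, which gives $\|g\|\le\sqrt2T\|g\|_\infty$. The bound on $\|x\|_1$ is the dual inequality. Averaging over the initial state gives $\mathbb E_{\pi,\mu}G_g^2\le\|g\|^2$, and so $|V_g^\pi(\mu)|\le\|g\|$.

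As a finite-valued supremum of seminorms, $\|\cdot\|$ is a seminorm. If $\|g\|=0$, then under the uniform policy $\pi$ the return vanishes almost surely from every state. Thus $V_g^\pi=0$ and $Q^\pi_g=0$, and the Bellman equation gives $g=0$.

For Eq. 4, let $P$ and $P'$ be the laws of the trajectory under $\pi$ and $\pi'$, started from $\mu$. They are supported on the same countable set of finite trajectories. The transition probabilities cancel in the likelihood ratio, so

$$\log\frac{P'}{P}=\sum_{t<\tau}\log\frac{\pi'(a_t\mid s_t)}{\pi(a_t\mid s_t)}.$$

The summands are bounded and $\tau$ is integrable. Therefore $\mathrm{KL}(P'\|P)=D_\mu(\pi',\pi)$. The inequality $1-x\le-\log x$ and Jensen's inequality give

$$\sum\big(\sqrt{P'}-\sqrt P\big)^2=2\Big(1-\sum\sqrt{PP'}\Big)\le-2\log\sum\sqrt{PP'}\le\mathrm{KL}(P'\|P).$$

By Cauchy–Schwarz,

$$\Big|\sum(P'-P)G_g\Big|^2\le\sum\big(\sqrt{P'}-\sqrt P\big)^2\cdot\sum2(P'+P)G_g^2\le4\|g\|^2D_\mu(\pi',\pi).\qquad\blacksquare$$

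## B Proofs of Lemma 2 and Theorem 1

### B.1 Proof of Lemma 2

The advantage has mean zero under $\pi_k(\cdot\mid s)$, so Jensen's inequality gives $\lambda_k(s)\ge0$. By Eq. 5,

$$hA^{\pi_k}_{r_k}(s,a)=\log\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}+\lambda_k(s).\tag{10}$$

Integrating against $\eta_{\pi,\mu}$ and applying Eq. 2 gives Eq. 6. ∎

### B.2 Proof of Theorem 1

We recall two standard consequences of Assumption 2. With $\beta(x,y):=f(x)+\langle\nabla f(x),y-x\rangle-f(y)$,

$$\beta(x,y)\le\frac\ell2\|x-y\|_*^2,\qquad\|\nabla f(x)-\nabla f(y)\|^2\le2\ell\,\beta(x,y).\tag{11}$$

The first follows by integrating the gradient along a segment. The second is trivial for $\ell=0$. For $\ell>0$, the first inequality and concavity give, for every $v$,

$$f(y)+\langle\nabla f(y),v\rangle-\tfrac\ell2\|v\|_*^2\le f(y+v)\le f(x)+\langle\nabla f(x),y+v-x\rangle .$$

Thus $\beta(x,y)\ge\langle\nabla f(y)-\nabla f(x),v\rangle-\frac\ell2\|v\|_*^2$. Maximizing over $v$ gives the second inequality.

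Now take $\pi=\pi_{k+1}$ and $\mu=\mu_0$ in Eq. 6:

$$hI_k=D_{\mu_0}(\pi_{k+1},\pi_k)+\langle\eta_{k+1},\lambda_k\rangle .$$

Both terms on the right are nonnegative. Together with Eq. 4, maximized over $\|g\|\le1$, this proves Eq. 7. Finally,

$$f(\eta_{k+1})-f(\eta_k)=I_k-\beta(\eta_k,\eta_{k+1})\ge I_k-2h\ell I_k.\qquad\blacksquare$$

## C Proof of Lemma 3

Fix $s$ and $k$, and put $d:=D_s(\pi_{k+1},\pi_k)$. Apply Eq. 6 with $\pi=\pi_{k+1}$ and initial state $s$. Since $\lambda_k\ge0$ and $\eta_{\pi_{k+1},s}(s)\ge1$,

$$h\big(V^{\pi_{k+1}}_{r_k}(s)-V^{\pi_k}_{r_k}(s)\big)\ge d+\lambda_k(s).$$

Values are linear in the reward, so Eq. 4 with $g=r_k-u_k$ gives

$$h\big(V^{\pi_{k+1}}_{u_k}(s)-V^{\pi_k}_{u_k}(s)\big)\ge\lambda_k(s)+d-2h\|r_k-u_k\|\sqrt d\ge\lambda_k(s)-h^2\|r_k-u_k\|^2 .$$

Sum this over $k$ and use

$$\sum_{k=p}^{q-1}\big(V^{\pi_{k+1}}_{u_k}-V^{\pi_k}_{u_k}\big)=V^{\pi_q}_{u_{q-1}}-V^{\pi_p}_{u_p}+\sum_{k=p+1}^{q-1}V^{\pi_k}_{u_{k-1}-u_k}.$$

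By Eq. 3, each term of the last sum is at most $\|u_k-u_{k-1}\|$. ∎

## D Proof of Theorem 2

Replacing $(f,h)$ by $(hf,1)$ leaves the iterates, $\sigma$ and $\kappa$ unchanged. It multiplies $\varepsilon_k$, $\ell$, $B$, $M$ and $\Gamma$ by $h$. We may therefore assume $h=1$. Define

$$r^\star:=\nabla f(\eta^\star),\qquad S_K:=\sum_{k<K}\varepsilon_k,\qquad\rho_K:=\max_s\sum_{k<K}\lambda_k(s),\qquad H_K:=1+\log K .$$

By Eqs. 7 and 8,

$$0\le I_k\le\frac{\varepsilon_k-\varepsilon_{k+1}}{\sigma}.\tag{12}$$

In particular, $\varepsilon_k$ is nonincreasing and $\varepsilon_K\le S_K/K$. Optimality of $\eta^\star$ on the convex set $\mathcal N$ gives $\langle r^\star,\eta_k-\eta^\star\rangle\le0$. Hence, by Eq. 11,

$$\|r_k-r^\star\|^2\le2\ell\varepsilon_k.\tag{13}$$

### D.1 A bound with a logarithmic loss

Concavity gives $\varepsilon_k\le\langle r_k,\eta^\star-\eta_k\rangle$. Sum Eq. 6 with $\pi=\pi^\star$ and $\mu=\mu_0$. Since $D_{\mu_0}(\pi^\star,\pi_0)\le T\log|\mathcal A|$,

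$$S_K\le T\log|\mathcal A|+T\rho_K.\tag{14}$$

Let $U_K:=\sum_{k=1}^K\|r_k-r_{k-1}\|$. Assumption 2 and Eqs. 7 and 12 give $\|r_k-r_{k-1}\|^2\le4\ell^2(\varepsilon_{k-1}-\varepsilon_k)/\sigma$. Also,

$$\sum_{k=1}^Kk(\varepsilon_{k-1}-\varepsilon_k)=S_K-K\varepsilon_K\le S_K,\qquad\sum_{k=1}^K\frac1k\le H_K .$$

Cauchy–Schwarz therefore yields

$$U_K\le2\ell\sqrt{S_KH_K/\sigma}.\tag{15}$$

Lemma 3 with $u_k=r_k$ gives $\rho_K\le2B+U_K$. Thus $S_K\le M+2\ell T\sqrt{S_KH_K/\sigma}$. For $x,b\ge0$, the inequality $x^2\le M+bx$ implies $x\le\sqrt M+b$. We obtain

$$\sqrt{S_K}\le\sqrt M+2\ell T\sqrt{H_K/\sigma},\qquad\rho_K\le2B+2\ell\sqrt{S_KH_K/\sigma}.\tag{16}$$

For $\ell=0$, this proves Eq. 9 and shows that $\rho_K$ is bounded. In D.2–D.4 we assume $\ell>0$.

### D.2 Near-optimality at every state

Let $\chi_K:=\max_{\pi,s}\big(V^\pi_{r^\star}(s)-V^{\pi_K}_{r^\star}(s)\big)$. We claim that, for $K\ge1$,

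$$\chi_K\le\frac{T(\log|\mathcal A|+\rho_K)}{K}+2\sqrt{\frac{2\ell S_K}{K}}.\tag{17}$$

Put $w:=\sum_{k<K}A^{\pi_k}_{r_k}$ and $\bar r:=K^{-1}\sum_{k<K}r_k$. By Eq. 10,

$$w(s,a)=\log\big(|\mathcal A|\,\pi_K(a\mid s)\big)+\sum_{k<K}\lambda_k(s).$$

Hence $w\le\log|\mathcal A|+\rho_K$ everywhere. Moreover $\sum_a\pi_K(a\mid s)w(s,a)\ge0$ at every state, because it is a KL divergence plus nonnegative terms.

For each $k<K$, apply Eq. 2 to the pairs $(\pi,\pi_k)$ and $(\pi_K,\pi_k)$ with reward $r_k$, and subtract. Summing over $k$ gives

$$K\big(V^\pi_{\bar r}(s)-V^{\pi_K}_{\bar r}(s)\big)=\langle\eta_{\pi,s},w\rangle-\langle\eta_{\pi_K,s},w\rangle\le T(\log|\mathcal A|+\rho_K).$$

Replacing $\bar r$ by $r^\star$ changes the value difference by at most $2\|\bar r-r^\star\|$. By convexity and Eq. 13, $\|\bar r-r^\star\|^2\le2\ell S_K/K$. This proves Eq. 17.

### D.3 Comparison with an earlier iterate

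For $n\ge1$, define the overlapping windows $W_n:=\{k:n^2\le k<(n+2)^2\}$, and let

$$Y_n:=\sum_{k\in W_n}\|r_k-r_{n^2}\|^2,\qquad J_n:=\|r_{(n+1)^2}-r_{n^2}\|.$$

We show that there is an absolute constant $c_1>0$ such that, for every integer $N\ge1$,

$$\sum_{n\ge N}(Y_n+J_n)\le\kappa^{c_1}N^{-1/4}.\tag{18}$$

**One window.** Put $p:=n^2$, $q:=(n+2)^2$, $m:=q-p=4n+4$ and $\delta_n:=\varepsilon_p-\varepsilon_q$. For $k\in W_n$, Eq. 11 with $x=\eta_k$ and $y=\eta_p$ gives

$$\frac{\|r_k-r_p\|^2}{2\ell}\le f(\eta_k)-f(\eta_p)+\langle r_k,\eta_p-\eta_k\rangle\le\delta_n+\langle r_k,\eta_p-\eta_k\rangle .$$

Sum over $W_n$ and apply Eq. 6 with the comparator $\pi=\pi_p$. The divergence terms telescope to $-D_{\mu_0}(\pi_p,\pi_q)\le0$, because $D_{\mu_0}(\pi_p,\pi_p)=0$. Hence

$$\frac{Y_n}{2\ell}\le m\delta_n+\sum_{k\in W_n}\langle\eta_p,\lambda_k\rangle.\tag{19}$$

To bound the last sum, define

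$$z(s):=\sum_{j\in W_n}|\eta_{j+1}(s)-\eta_j(s)|,\qquad\omega_n:=\max_s\sum_{k\in W_n}\lambda_k(s).$$

For $k\in W_n$ we have $\eta_p(s)\le\eta_{k+1}(s)+z(s)$. Since $\lambda_k\ge0$, Eqs. 7 and 12 give

$$\sum_{k\in W_n}\langle\eta_p,\lambda_k\rangle\le\sum_{k\in W_n}I_k+\omega_n\|z\|_1\le\frac{\delta_n}{\sigma}+\omega_n\|z\|_1 .$$

By Eqs. 3, 7 and 12 and Cauchy–Schwarz,

$$\|z\|_1\le2\sqrt2\,T\sum_{j\in W_n}\sqrt{I_j}\le T\sqrt{8m\delta_n/\sigma}.$$

Substituting into Eq. 19,

$$\frac{Y_n}{2\ell}\le\Big(m+\frac1\sigma\Big)\delta_n+T\omega_n\sqrt{8m\delta_n/\sigma}.\tag{20}$$

Lemma 3 on $W_n$ with $u_k=r^\star$, together with Eq. 13, bounds the remaining factor:

$$\omega_n\le\chi_p+2\ell m\varepsilon_p.\tag{21}$$

**A dyadic range of windows.** Fix $N\ge1$. Write $X\lesssim X'$ if $X\le(\kappa H_N)^cX'$ for an absolute constant $c$. Since $\kappa\ge2$, this notation absorbs absolute constants. It also absorbs fixed powers of $T$, $M$, $B$, $\log|\mathcal A|$, $\ell$ and $1/\sigma$, each of which is at most $\kappa$.

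Let $N\le n\le2N$. Then $m\le12N$ and $H_p\le3H_N$, so Eq. 16 gives $S_p\lesssim1$ and $\rho_p\lesssim1$. From $\varepsilon_p\le S_p/p$, Eq. 17 and Eq. 21, we obtain in turn

$$\varepsilon_p\lesssim N^{-2},\qquad\chi_p\lesssim N^{-1},\qquad\omega_n\lesssim N^{-1}.$$

Eq. 20 then gives

$$Y_n\lesssim N\delta_n+N^{-1}\sqrt{N\delta_n}\lesssim N\delta_n+N^{-2}.$$

The $\delta_n$ telescope along even and odd indices, so $\sum_{n=N}^{2N}\delta_n\le2\varepsilon_{N^2}\lesssim N^{-2}$. Therefore

$$\sum_{n=N}^{2N}Y_n\lesssim N^{-1}.$$

The windows $W_n$ and $W_{n+1}$ share $2n+3$ indices. For each shared index $k$,

$$J_n^2\le2\|r_k-r_{n^2}\|^2+2\|r_k-r_{(n+1)^2}\|^2 .$$

Summing over these indices gives $NJ_n^2\le Y_n+Y_{n+1}$. By Cauchy–Schwarz,

$$\sum_{n=N}^{2N-1}J_n\le\Big(N\sum_{n=N}^{2N-1}J_n^2\Big)^{1/2}\le\Big(2\sum_{n=N}^{2N}Y_n\Big)^{1/2}\lesssim N^{-1/2}.$$

We have shown that $\sum_{n=N}^{2N-1}(Y_n+J_n)\le(\kappa H_N)^cN^{-1/2}$ for an absolute constant $c$. The quantity $H_N^cN^{-1/4}$ is bounded by an absolute constant. Applying the estimate at $N,2N,4N,\dots$ and summing the geometric series proves Eq. 18.

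### D.4 Removing the logarithm

Set $N_0:=\lceil\kappa^{4c_1+4}\rceil$ and $K_0:=N_0^2$. Then $H_{K_0}\le c_2\log\kappa$ for an absolute constant $c_2$, and Eq. 18 gives

$$\sum_{n\ge N_0}(Y_n+J_n)\le\kappa^{-1}\le\ell .$$

Choose the reference rewards

$$u_k:=\begin{cases}r_k,&k<K_0,\\ r_{n^2},&n^2\le k<(n+1)^2,\ n\ge N_0.\end{cases}$$

Their total variation is at most $U_{K_0}+\sum_{n\ge N_0}J_n$, and $\sum_k\|r_k-u_k\|^2\le\sum_{n\ge N_0}Y_n$. Each $u_k$ is a gradient of $f$ at a point of $\mathcal N$, so the two value terms in Lemma 3 contribute at most $2B$. Hence, for every $K$,

$$\rho_K\le2B+U_{K_0}+\ell.\tag{22}$$

For $K\ge K_0$, Eqs. 14, 15 and 22 and the inequality $S_{K_0}\le S_K$ give

$$S_K\le M+\ell T+2\ell T\sqrt{S_KH_{K_0}/\sigma}.$$

If $S_K>M$, then $S_K>\log2>1/4$, so the term $\ell T$ is at most the last term. Thus, whether or not $S_K>M$,

$$S_K\le M+4\ell T\sqrt{S_KH_{K_0}/\sigma}.$$

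It follows that $\sqrt{S_K}\le\sqrt M+4\ell T\sqrt{c_2\log\kappa/\sigma}$. Letting $K\to\infty$ proves Eq. 9 with $C=4\sqrt{c_2}$.

### D.5 The last iterate and its limit

This part applies to every $\ell\ge0$. Since $\varepsilon_k$ is nonincreasing, $(K+1)\varepsilon_K\le S_{K+1}\le\Gamma$. For the same reason, $\frac K2\varepsilon_K\le\sum_{k\ge\lfloor K/2\rfloor}\varepsilon_k$, which tends to zero.

Convergence of $\eta_k$ follows from the standard quasi-Fejér argument. Let $\bar\pi$ be a limit point of $(\pi_k)$ and put $\bar\eta:=\eta_{\bar\pi,\mu_0}$. By continuity, $\bar\eta$ maximizes $f$, so $\langle r_k,\bar\eta-\eta_k\rangle\ge\varepsilon_k\ge0$. For $d_k:=D_{\mu_0}(\bar\pi,\pi_k)$, Eq. 6 then gives

$$d_{k+1}\le d_k+\langle\bar\eta,\lambda_k\rangle .$$

The last terms are summable because $\rho_K$ is bounded. Along a subsequence with $\pi_k\to\bar\pi$ we have $d_k\to0$. These two facts imply that the whole sequence $d_k$ tends to zero.

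Every limit point of $(\pi_k)$ therefore agrees with $\bar\pi$ at all states with $\bar\eta(s)>0$, and so has occupancy measure $\bar\eta$. By compactness and continuity, $\eta_k\to\bar\eta$. ∎

## E Proofs of the corollaries

### E.1 Proof of Corollary 1

Take $\ell=2LT^2$. Then $h\ell\le1/4$, so Theorem 1 gives Eq. 8 with $\sigma=1/2$. The inequality $(x+y)^2\le2x^2+2y^2$ yields

$$\Gamma\le2M+16C^2hL^2T^6\log\kappa .$$

Since $B\le R_{\max}T$, this is the first claim. The second follows by substituting the stated value of $h$. ∎

### E.2 Proof of Corollary 2

The entries of $\eta_k|_{\mathcal E}$ are probabilities of disjoint trajectory events. Appendix A identifies $D_{\mu_0}$ with the KL divergence between trajectory laws. Pinsker's inequality and Eq. 7 therefore give

$$\big\|(\eta_{k+1}-\eta_k)|_{\mathcal E}\big\|_1^2\le2D_{\mu_0}(\pi_{k+1},\pi_k)\le2hI_k .$$

By the smoothness of $\phi$, $f(\eta_{k+1})-f(\eta_k)\ge(1-hL)I_k$. This is Eq. 8 with $\sigma=1-hL$, and Theorem 2 applies with $\ell=L$. ∎

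## F Proof of Theorem 3

The process starts at a state $s_0$ with actions $+$ and $-$. Each action leads into its own corridor of $T-1$ states. A corridor is traversed deterministically, whatever actions are taken, and the episode then ends.

Let $g$ equal $+1$ on $(s_0,+)$ and throughout the corresponding corridor, and $-1$ on all other pairs. Then $\|g\|_\infty=1$ and $\|g\|=T$.

Since $h\ell>2$, the function $c\mapsto\tanh(h\ell c)-2c$ is positive for small $c>0$ and negative at $c=1/2$. Choose a zero $c\in(0,1/2)$ and define

$$f(\nu):=-\frac\ell2\Big(\frac{\langle g,\nu\rangle}{T}-c\Big)^2 .$$

We have $\nabla f(x)-\nabla f(y)=-\ell T^{-2}\langle g,x-y\rangle g$. Hence $f$ satisfies Assumption 2 with constant $\ell$ and is $(\ell/T^2)$-smooth in the $1$-norm. Its maximum over $\mathcal N$ is $0$. When $T=1$, both actions at $s_0$ terminate, so $f$ is an outcome utility.

Put $x_k:=\frac12\log\big(\pi_k(+\mid s_0)/\pi_k(-\mid s_0)\big)$. Then $\langle g,\eta_k\rangle=T\tanh x_k$ and $Q^{\pi_k}_{r_k}(s_0,\pm)=\mp\ell(\tanh x_k-c)$. Eq. 5 becomes

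$$x_{k+1}=x_k-h\ell(\tanh x_k-c).$$

Uniform initialization gives $x_0=0$, so $x_1=h\ell c$. By the choice of $c$, $\tanh x_1=2c$, and therefore $x_2=0$. The sequence $\tanh x_k$ alternates between $0$ and $2c$, so $\varepsilon_k=\ell c^2/2>0$ for every $k$. ∎
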